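# Constraining the pseudogap of the minima found by quenches in fully connected spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum of a rugged function is marginal when its density of excitations reaches down to zero. Dynamics tend to end at marginal minima, but it has not been clear which of them can be reached. We prove two selection rules for spin glasses with $N$ spins, fully connected Gaussian pair couplings and no external field. They hold for every protocol that makes $o(N^2/\log N)$ adaptive linear measurements of the couplings. In the Sherrington–Kirkpatrick model, every approximate local minimum found has a linear pseudogap: for fixed $\varepsilon\le1$ and large $N$, the fraction of local fields smaller than $\varepsilon$ lies between two absolute multiples of $\varepsilon^2$. This applies to the sequential, random, greedy and reluctant single-spin quenches, run to termination with an energy tolerance as small as $N^{-1/20}$. For spins with two or more components and independent couplings between all components, the Hessian spectrum $\rho$ of every approximate local minimum found satisfies $\int\rho(dx)/x^2=\infty$ in the limit. A gapless spectrum is therefore not enough to make a minimum accessible.

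## I. Introduction

A glassy system that is cooled quickly stops in one of exponentially many local minima. Its later response is set by the soft excitations of that minimum, so one would like to know which minima are selected. Experience with many models says that they are marginal. Kent-Dobias turned this observation into a method, which counts marginal minima and uses their range of energies to bound what algorithms achieve [1, 2]. That work leaves open which marginal minima can attract some dynamics and which can attract none.

Two old examples suggest that the absence of a gap is too weak a criterion. In the Sherrington–Kirkpatrick (SK) model, a zero-temperature quench is observed to end in states whose density of local fields vanishes linearly, $P(h)\sim h$ [3–6]. Counting calculations instead give $P(0)>0$ for typical metastable states [4, 7]. Those states are gapless, yet the quench avoids them. Stability arguments suggest that $P$ must vanish at least linearly [8, 9], replica theory gives the linear law for the ground state [10], and there are physical explanations of why dynamics saturates the bound [4, 5, 9]. We know of no earlier proof of the linear law for a single-spin quench.

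The second example comes from vector spin glasses. Cavity and counting calculations there find minima whose Hessian has a pseudogap $\rho(x)\sim x^{m-1}$ made of localized modes, where $m\ge3$ is the number of components [11, 12]. These minima are marginal in the sense of Ref. [1], although their spin-glass susceptibility $\int\rho(dx)/x^2$ is finite.

The closest rigorous work is by Huang and Sellke [13]. They show that polynomials of degree $o(N)$ cannot find SK states with a hard gap in their local fields. They also show that Langevin dynamics avoids gapped minima of zero-field spherical models over bounded times. These results leave the shape of the pseudogap free and do not exclude an excess of soft spins. Sequential dynamics has also been studied through a block approximation and dynamical mean-field theory [14].

Here we constrain the shape of the pseudogap without solving any dynamics. We consider Gaussian pair couplings in zero field, and protocols that read $o(N^2/\log N)$ linear functions of the couplings. No continuity or computational efficiency is assumed. For Ising spins we prove both sides of the linear law, in integrated form and up to constants (Theorem 3). We then show that the classical quenches obey it when run with a vanishing tolerance (Corollary 4). For vector spins we prove that the susceptibility diverges at any approximate minimum found (Theorem 5).

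The paper is arranged as follows. Section II reduces an arbitrary protocol to a process on one site. Section III shows that this process leaves Gaussian noise in the local field at every scale. Section IV applies this fact to Ising spins, to their quenches, and to vector spins. Section V discusses limitations. Two appendices contain supporting estimates.

## II. Reducing a protocol to a single site

In this section we define the models and prove that the output of a protocol has a simple limiting description. The Gaussian conditioning in Section II C comes from the theory of message passing [15], and reductions of first-order methods to message passing appear in Ref. [16]. Our additions are a resampling step that handles arbitrary linear measurements, and an entropy step that allows their number to grow with $N$.

### A. Models and protocols

Fix $m\ge1$ and put $d=mN$. A configuration $\mathbf s\in\mathbb R^d$ consists of $N$ unit vectors $s_i\in\mathbb R^m$. Its energy, local fields and stabilities are

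$$H(\mathbf s)=-\tfrac12\,\mathbf s\cdot J\mathbf s,\qquad h_i=(J\mathbf s)_i,\qquad \lambda_i=s_i\cdot h_i .$$

Here $J$ is a $d\times d$ GOE matrix, with entries of variance $(1+\delta_{ab})/d$. The case $m=1$ is the SK model.

For a random vector $X$ we write $\|X\|=(\mathbb E|X|^2)^{1/2}$. "With high probability" means with probability tending to one as $N\to\infty$.

Let $\mu_{\mathbf s}$ be the empirical law of the pairs $(s_i,h_i)$. With high probability $\|J\|_{\rm op}\le3$, and then every $\mu_{\mathbf s}$ satisfies $\mathbb E|h|^2\le9$. Such laws form a compact set in the Wasserstein distance $W_1$, which we use throughout.

A *measurement* returns $\operatorname{Tr}(AJ)$ for a chosen matrix $A$. A *protocol* makes $o(N^2/\log N)$ measurements and outputs a configuration. Each of its choices may be any measurable function of the earlier answers and of randomness independent of $J$.

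One local field costs $m$ measurements. Protocols therefore include Glauber dynamics and simulated annealing for $o(N/\log N)$ sweeps, and gradient descent and message passing for $o(N/\log N)$ steps.

A *single-site process* consists of the following data.

- A standard Gaussian vector $U$ of finite dimension, and vectors $G_1,\dots,G_k$ with law $\gamma=\mathcal N(0,I_m/m)$, all independent.
- Random vectors $V_j\in\mathbb R^m$, each a measurable function of $(U,G_1,\dots,G_{j-1})$, with $\mathbb E\,V_j\cdot V_l=\delta_{jl}$.
- Numbers $a_j$ such that $s=\sum_ja_jV_j$ has unit length almost surely.

Its field is

$$h=\sum_ja_jG_j+\sum_jc_jV_j,\qquad c_j=\mathbb E\,G_j\cdot s. \tag{1}$$

The two sums are the cavity field and the Onsager reaction. We have $|a|=1$, and $|c|\le1$ by Bessel's inequality, so $\|h\|\le2$. Let $\mathcal A$ be the closure of the set of laws of $(s,h)$ obtained in this way.

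**Theorem 1.** *For the output $\mathbf s$ of any protocol, the distance from $\mu_{\mathbf s}$ to $\mathcal A$ tends to zero in probability.*

The next two subsections give the proof.

### B. From measurements to matrix–vector products

Suppose the protocol makes at most $n$ measurements, and set $\Lambda=1+\sqrt{n/\log N}$. While it runs we maintain three objects:

- a matrix $\tilde J$, initially $J$;
- an orthonormal list $\mathbf v_1,\mathbf v_2,\dots$, initially empty, with $P$ the projection onto its orthogonal complement;
- a positive semidefinite matrix $S=PSP$, initially zero.

Call a quantity *known* if it is determined by the protocol's randomness and by what has been revealed so far. We preserve two properties.

1. Each $\tilde J\mathbf v_j$ is known. Given what is known, $P\tilde JP$ has the law of $PJ'P$ for an independent GOE matrix $J'$.
2. $J$ is an affine function of $\tilde J$ with known coefficients.

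By these properties, the next answer is either known already or determined by $\zeta=\operatorname{Tr}(A\tilde J)$, for a known symmetric $A=PAP$ with $\operatorname{Tr}A^2=1$. Reveal $\zeta$, whose conditional law is $\mathcal N(0,2/d)$. Draw an independent $\zeta'$ with this law, keep it hidden, and replace

$$\tilde J\leftarrow\tilde J+(\zeta'-\zeta)A,\qquad S\leftarrow S+A^2 .$$

Property 1 survives because the one revealed Gaussian coordinate has been redrawn. Property 2 survives because the old matrix equals $\tilde J+(\zeta-\operatorname{Tr}A\tilde J)A$ in terms of the new one.

Whenever $S$ has an eigenvalue $\ell>\Lambda$ with unit eigenvector $\mathbf v$, append $\mathbf v$ to the list, reveal $\tilde J\mathbf v$, and subtract $\ell\,\mathbf v\mathbf v^T$ from $S$. Both properties again survive. Later replacements do not change $\tilde J\mathbf v$, since later matrices $A$ annihilate $\mathbf v$.

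At the end, summing over measurements,

$$\sum_tA_t^2=S+\sum_j\ell_j\mathbf v_j\mathbf v_j^T,\qquad \Lambda<\ell_j\le\Lambda+1 .$$

The terms on the right act on orthogonal subspaces, so the sum has norm at most $\Lambda+1$. Taking the trace shows that the list has at most $n/\Lambda$ vectors.

We now use Tropp's martingale bound [17]. If the $A_t$ are predictable symmetric $d\times d$ matrices with $\|\sum A_t^2\|_{\rm op}\le\sigma^2$, and each $g_t$ is standard normal given the past, then

$$\mathbb P\Big(\big\|\textstyle\sum_t g_tA_t\big\|_{\rm op}\ge x\Big)\le2d\,e^{-x^2/2\sigma^2}.$$

Apply it to $\sum\zeta_tA_t$ in the filtration of known quantities. Apply it to $\sum\zeta'_tA_t$ in the filtration that also contains $J$ and the earlier hidden draws. With high probability,

$$\|J-\tilde J\|_{\rm op}=O\big(\sqrt{\Lambda\log N/N}\big)=o(1). \tag{2}$$

Finally, extend the list by known vectors, revealing their products with $\tilde J$, until its span contains $\mathbf s$ and its length is $k=\lfloor n/\Lambda\rfloor+1=o(N)$.

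### C. From products to a single site

Let $P_j$ project onto the complement of $\mathbf v_1,\dots,\mathbf v_j$. When $\tilde J\mathbf v_j$ is revealed, reveal also an independent $\mathbf g_j\sim\mathcal N(0,I/d)$, and define

$$\mathbf z_j=P_j\tilde J\mathbf v_j+2^{-1/2}(\mathbf v_j\cdot\tilde J\mathbf v_j)\mathbf v_j+(I-P_{j-1})\mathbf g_j .$$

Let $\mathcal H_j$ contain what is known just before this step, including $\mathbf v_{\le j}$ and $\mathbf z_{<j}$. By property 1, $\mathbf z_j$ has law $\mathcal N(0,I/d)$ given $\mathcal H_j$.

Collect these vectors as columns of matrices $\mathsf V$ and $\mathsf Z$. Symmetry gives $\mathbf v_l\cdot\tilde J\mathbf v_j=\mathbf z_l\cdot\mathbf v_j$ for $l<j$, and hence

$$\tilde J\mathsf V=\mathsf Z+\mathsf V\mathsf Z^T\mathsf V-\mathsf VR .$$

Here $R$ is symmetric, with $R_{lj}=\mathbf v_l\cdot\mathbf z_j$ for $l<j$ and $R_{jj}=(2-\sqrt2)\,\mathbf v_j\cdot\mathbf z_j$. These entries are independent centered Gaussians of variance at most $1/d$. Since $k=o(N)$, with high probability $\|R\|_{\rm op}=o(1)$ and $\|\mathsf Z\|_{\rm op}\le2$. Put $\hat a=\mathsf V^T\mathbf s/\sqrt N$ and $\hat c=\mathsf Z^T\mathbf s/\sqrt N$. Using (2),

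$$\mathbf s=\sqrt N\,\mathsf V\hat a,\qquad \big|J\mathbf s-\sqrt N(\mathsf Z\hat a+\mathsf V\hat c)\big|=o(\sqrt N). \tag{3}$$

Suppose Theorem 1 fails. By compactness there is a ball of laws, at positive distance from $\mathcal A$, that contains $\mu_{\mathbf s}$ with probability bounded below along a subsequence. The pair $(\hat a,\hat c)$ lies in a ball of radius 3 in $\mathbb R^{2k}$, which can be covered by $e^{o(N)}$ sets of diameter $o(1)$. So there is an event $\mathcal E$ of probability $e^{-o(N)}$ on which $\mu_{\mathbf s}$ lies in the chosen ball, the preceding estimates hold, and $(\hat a,\hat c)$ is constant up to $o(1)$.

Condition on $\mathcal E$ and choose an independent uniform site $i$. Set

$$V_j=\sqrt N(\mathbf v_j)_i,\qquad Z_j=\sqrt N(\mathbf z_j)_i,\qquad (s,h)=(s_i,h_i).$$

The $V_j$ are orthonormal, and the law of $(s,h)$ lies in the chosen ball by convexity. With $a_j=\mathbb E\,V_j\cdot s$ and $\bar c_j=\mathbb E\,Z_j\cdot s$, Eq. (3) gives

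$$\Big\|s-\sum a_jV_j\Big\|=o(1),\qquad \Big\|h-\sum a_jZ_j-\sum\bar c_jV_j\Big\|=o(1). \tag{4}$$

The conditioning barely affects one site:

$$\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_j\mid V_{\le j},Z_{<j})\,\big\|\,\gamma\big)\le\frac1N\log\frac1{\mathbb P(\mathcal E)}=o(1). \tag{5}$$

Indeed, the chain rule bounds the summed relative entropies of $\mathbf z_j$ given $\mathcal H_j$ by $\log(1/\mathbb P(\mathcal E))$. Relative entropy with respect to a product measure is at least the sum over its $N$ marginals. By convexity, it decreases further when $(\mathcal H_j,i)$ is replaced by the smaller set of data $(V_{\le j},Z_{<j})$.

Talagrand's transport inequality [18] states that the increasing triangular map $T$ carrying $\gamma$ to a law $\nu$ satisfies $\mathbb E|T(G)-G|^2\le(2/m)\,\mathrm{KL}(\nu\|\gamma)$. We use it to regenerate our variables in order. Draw $V_j$ from its conditional law using a new coordinate of $U$. Obtain $Z_j$ from a new independent $G_j$ by the transport map for its conditional law. Draw $(s,h)$ last. By (5),

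$$\sum_j\|Z_j-G_j\|^2=o(1).$$

Let $V_{k+1}$ be the normalized residual $s-\sum a_jV_j$, if it is nonzero, and add an independent $G_{k+1}$. We now have a single-site process, with $a_{k+1}=o(1)$ and $c_{k+1}=0$. By Cauchy–Schwarz, both $\|\sum_{j\le k}a_j(Z_j-G_j)\|$ and $|c-\bar c|$ are $o(1)$. By (4), its field (1) is within $o(1)$ of $h$. The chosen ball is therefore at distance zero from $\mathcal A$, a contradiction. ∎

## III. Splitting the field at every scale

Suppose we hide just enough of a process's randomness to leave the spin with conditional variance $r$. We show that its field then contains Gaussian noise of the same variance. The construction compares two runs with correlated initial randomness, an idea used for Langevin dynamics in Ref. [13]. The conclusion may be read as a precise form of the self-similarity proposed in Ref. [19].

**Lemma 2.** *Let $(s,h)$ have a law in $\mathcal A$, and multiply the pair by an independent random sign. For every $r\in(0,1]$ and $g\in\mathbb R$, it can be realized together with a $\sigma$-field $\mathcal F$ so that*

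$$h-gs=y+\xi+w, \tag{6}$$

*where $y$ is $\mathcal F$-measurable. The vector $\xi$ belongs to a centered jointly Gaussian pair $(\xi,\Gamma)$, independent of $\mathcal F$, whose covariance and cross-covariance matrices are multiples of $I_m$. With $\omega=\|\Gamma\|$,*

$$\|\xi\|^2=\big\|s-\mathbb E[s\mid\mathcal F]\big\|^2=r,\qquad \|w\|\le\omega,\qquad \omega^2=\mathbb E\,\Gamma\cdot(s-g\xi). \tag{7}$$

*Proof.* First take a single-site process, with $V_j=f_j(U,G_{<j})$. Let $\varsigma$ be the sign of a new coordinate of $U$, and replace $V_j$ by $\varsigma f_j(U,\varsigma G_{<j})$. In law this multiplies $(s,h)$ by a random sign, and it makes $\mathbb EV_j=0$.

For $t\in[0,1]$ we construct a $k\times k$ matrix $0\preceq Q\preceq I$. Given such a matrix, write

$$U=\sqrt t\,U^0+\sqrt{1-t}\,U^1,\qquad G=Q^{1/2}G^0+(I-Q)^{1/2}G^1,$$

using independent copies, and let $\mathcal F=\sigma(U^0,G^0)$. We require that $Q$ be the Gram matrix of the vectors $\mathbb E[V_j\mid\mathcal F]$.

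An entry of that Gram matrix equals $\mathbb E\,V_j\cdot V'_l$, where the prime denotes a conditionally independent copy. Its upper $j\times j$ corner therefore depends only on the upper $(j-1)\times(j-1)$ corner of $Q$. So the requirement defines $Q$ one corner at a time. Each corner lies between $0$ and $I$, because the $V_j$ are orthonormal and conditional expectation is a contraction.

By induction $Q$ is continuous in $t$. This is clear for bounded continuous functions $V_j$, and follows in general by $L^2$ approximation, since the law of each copy is fixed. At $t=0$ we have $Q=0$, and at $t=1$ we have $Q=I$. Choose $t$ so that $a^T(I-Q)a=r$.

Let $\tilde G_j$ and $\tilde V_j$ be $G_j$ and $V_j$ minus their conditional means. Both families have Gram matrix $I-Q$, and $\tilde G$ is independent of $\mathcal F$. Set $y=\mathbb E[h-gs\mid\mathcal F]$ and

$$\xi=\sum a_j\tilde G_j,\qquad w=\sum(c_j-ga_j)\tilde V_j,\qquad \Gamma=\sum(c_j-ga_j)\tilde G_j .$$

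This gives (6) and the first two parts of (7). Gaussian regression gives $\mathbb E[\tilde G\mid U,G]=(I-Q)G$, so $\mathbb E\,\tilde G_j\cdot s=((I-Q)c)_j$. Hence

$$\mathbb E\,\Gamma\cdot(s-g\xi)=(c-ga)^T(I-Q)(c-ga)=\omega^2 .$$

For a general law in $\mathcal A$, approximate it by single-site processes and put $M=\mathbb E[s\mid\mathcal F]$. The variables $(s,h,M,y,\xi,\Gamma,w)$ are bounded in $L^2$, so their joint laws have a weak limit point. In the limit take $\mathcal F=\sigma(y,M)$. Independence and the identity $\mathbb E[s\mid y,M]=M$ persist. The equalities in (7) persist because they involve only bounded and Gaussian variables, and the inequality follows from Fatou's lemma. ∎

## IV. Examples

We apply Lemma 2 first to Ising spins, where it fixes the exponent of the pseudogap. We then specialize to the classical quenches. Last we treat vector spins, where the soft excitations are modes of the Hessian.

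### A. Ising spins

Let $m=1$. Reversing spin $i$ costs energy $2(\lambda_i-J_{ii})$, and $\max_i|J_{ii}|\to0$ in probability. Define the fraction of soft spins and the mean instability by

$$F(\varepsilon)=\frac1N\#\{i:|h_i|\le\varepsilon\},\qquad \eta=\frac1N\sum_i(\lambda_i)_-,$$

where $x_-=\max(-x,0)$. We use the same symbols for any law of $(s,h)$, with $\lambda=sh$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For any protocol in the SK model and any fixed $\varepsilon\in(0,1]$, with high probability the output satisfies*

$$\eta\le\varepsilon^3/C\quad\Longrightarrow\quad \varepsilon^2/C\le F(\varepsilon)\le C\varepsilon^2 .$$

The mechanism is simple. At scale $r=\varepsilon^2$, about a fraction $\varepsilon^2$ of the spins is undecided and each field is uncertain by about $\varepsilon$. The undecided spins must be soft. Conversely, soft spins must be undecided, or the noise would make them unstable. The work lies in controlling the reaction term $w$ without losing a logarithm.

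*Proof.* Fix a law in $\mathcal A$ and $\varepsilon_0\in(0,1]$ with $\eta\le\varepsilon_0^3$. Below, $C$ denotes absolute constants. Put

$$B=\max\Big\{1,\ \sup_{t\ge\varepsilon_0}F(t)/t^2\Big\}<\infty .$$

For $\tau\in[\varepsilon_0,1]$, apply Lemma 2 with $g=0$ and $r=\tau^2$. Let $s_*$ be the more likely value of $s$ given $\mathcal F$, and let $p=\mathbb P(s\ne s_*\mid\mathcal F)$. Since $4\,\mathbb E\,p(1-p)=\tau^2$, we have $\tau^2/4\le\mathbb Ep\le\tau^2/2$. Define $L\ge1/4$ by

$$\mathbb E\,p\log(e/p)=L\tau^2 .$$

Let primes denote a conditionally independent copy, and let $D=\{s\ne s'\}$. Then $\mathbb P(D)=\tau^2/2$, and $\pi=\mathbb P(D\mid\mathcal F)$ lies between $p$ and $2p$.

*Undecided spins have small fields.* Let $X$ be standard normal and independent of $\mathcal F$. Jensen's inequality and $\mathbb Ee^{X^2/4}=\sqrt2$ give

$$\mathbb E[X^2 1_D\mid\mathcal F]\le4\pi\log(\sqrt2/\pi)\le8p\log(e/p).$$

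By Cauchy–Schwarz, $\mathbb E|X|1_D\le2\sqrt L\,\tau^2$. Equation (7) gives $\omega^2=\mathbb E\,\Gamma(s-s')\le2\,\mathbb E|\Gamma|1_D$, and therefore

$$\|w\|\le\omega\le4\sqrt L\,\tau^2 . \tag{8}$$

On $D$ the two spins have opposite signs, so

$$|y|\le|\xi+w|+|\xi'+w'|+\lambda_-+\lambda'_- .$$

Using these bounds and $\eta\le\tau^3$,

$$\mathbb E\,(|y|+|h|)1_D\le C\sqrt L\,\tau^3 . \tag{9}$$

*The entropy $L$ is at most logarithmic in $B$.* The noise $\xi$ is independent of $y$ and satisfies $|\xi|\le\tau$ with probability above one half. So for $t\ge\tau$,

$$\mathbb P(|y|\le t)\le2F(3t)+2\,\mathbb P(|w|>t)\le C(B+L)t^2 .$$

Integrating gives

$$\mathbb E\,e^{-|y|/\tau}\le C(B+L)\tau^2 . \tag{10}$$

For any $\varphi>0$ we have $p\log(e/p)\le\varphi+p\log(1/\varphi)$. Take $\varphi=e^{-|y|/\tau}/(B+L)$ and average. Equations (9) and (10), with $p\le\pi$, yield

$$L\le C+\log(B+L)+C\sqrt L .$$

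It follows that

$$L\le C(1+\log B). \tag{11}$$

*There are not too many soft spins.* Fix $R\ge3$. If $|y|\le R\tau$ and $s_*\xi\le-(R+2)\tau$, then $|w|>\tau$, or $s\ne s_*$, or $\lambda\le-\tau$. These three events have total probability at most $(16L+2)\tau^2$. Since $\xi$ is independent of $\mathcal F$,

$$\mathbb P(|y|\le R\tau)\le C_RL\tau^2,$$

where $C_R$ depends only on $R$.

If instead $|y|>R\tau$, $|w|\le\tau$ and $|h|\le\tau$, then $|\xi|\ge|y|-2\tau$. Given $\mathcal F$, this last event has probability at most $Ce^{-R}e^{-|y|/\tau}$. Combining the cases with (8) and (10),

$$F(\tau)/\tau^2\le Ce^{-R}B+C_RL .$$

Choose $R$ so that $Ce^{-R}\le1/2$, and take the supremum over $\tau$. Scales above 1 contribute at most 1 to $B$, so (11) gives $B\le B/2+C(1+\log B)$. Thus $B$ is bounded by an absolute constant, and so is $L$.

*There are not too few.* Equation (9) and Markov's inequality now give an absolute $C_1\ge1$ with $\mathbb P(D,\ |h|>C_1\tau)\le\tau^2/4$. Hence $F(C_1\tau)\ge\tau^2/4$.

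We have shown that every law in $\mathcal A$ with $\eta\le\varepsilon_0^3$ satisfies

$$t^2/(4C_1^2)\le F(t)\le Ct^2\qquad\text{for } C_1\varepsilon_0\le t\le1 .$$

Suppose the theorem failed with constant $C'$. By Theorem 1 and compactness, some law in $\mathcal A$ would have $\eta\le\varepsilon^3/C'$ and either $F(\varepsilon)\ge C'\varepsilon^2$ or $F(\varepsilon/2)\le\varepsilon^2/C'$. This is impossible for large $C'$. ∎

### B. Zero-temperature quenches

Start the SK model from a configuration independent of $J$. Given a tolerance $\theta\ge0$, call a spin *active* if reversing it lowers the energy by more than $2\theta$. A quench reverses one active spin at a time and stops when none remains. The four standard rules are the following [3, 6].

- *Sequential:* reverse the next active spin in cyclic order.
- *Random:* reverse a uniformly chosen active spin.
- *Greedy:* reverse the active spin that lowers the energy most.
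- *Reluctant:* reverse the active spin that lowers the energy least.

For the greedy rule, the tolerance affects only the stopping time.

**Corollary 4.** *Fix $\varepsilon\in(0,1]$. With high probability, $\varepsilon^2/C\le F(\varepsilon)\le C\varepsilon^2$ holds in each of these cases.*

*(a) At the final state of any of the four quenches, if $N^{-1/20}\le\theta$ and $\theta\to0$.*

*(b) For $\theta=0$, with sites inspected uniformly at random, at a uniformly chosen time in the first $T$ sweeps. Here $T\to\infty$ and $T=o(N/\log N)$.*

*Moreover, take $\theta=0$ with random or cyclic inspection, and any $T=o(N/\log N)$. The probability of reaching, within $T$ sweeps, an exact local minimum that violates these bounds tends to zero.*

*Proof.* Appendix A shows that each quench in (a) can be carried out, with high probability, using $N^{1.95+o(1)}$ measurements. Its final state has $\eta\le\theta+\max_i|J_{ii}|\to0$, so Theorem 3 applies.

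In the remaining cases each inspection costs one measurement, so the dynamics is a protocol. An exact local minimum is absorbing and has $\eta\le\max_i|J_{ii}|$, which proves the last statement.

For (b), one inspection lowers the energy on average by at least $2(\eta-\max_i|J_{ii}|)$. The total decrease is at most $N\|J\|_{\rm op}$. At a uniformly chosen time, therefore, $\mathbb E\eta=O(1/T)+o(1)$, and Theorem 3 applies again. ∎

### C. Vector spins

Let $m\ge2$ and $\alpha=(m-1)/m$. The Hessian at $\mathbf s$ is the compression of $\operatorname{diag}(\lambda_iI_m)-J$ to the tangent space. Write $\rho_N$ for its empirical spectral law. We say that a protocol *finds approximate minima* if, in probability,

$$\frac1N\sum_i|h_i-\lambda_is_i|\to0\qquad\text{and}\qquad \rho_N\big((-\infty,-\delta)\big)\to0\quad\text{for every }\delta>0 .$$

Such protocols exist, as shown in Appendix B.

**Theorem 5.** *Let $m\ge2$, and suppose a protocol finds approximate minima. For every $K$ there is $\delta>0$ such that, with high probability,*

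$$\int\frac{\rho_N(dx)}{x^2+\delta^2}\ge K .$$

In particular, the limiting spectrum cannot have a gap, and its density cannot be $O(x^\vartheta)$ with $\vartheta>1$. This excludes the pseudogap $x^{m-1}$ for every $m\ge3$.

*Proof.* Appendix B associates a spectrum $\rho$ with each law of $(s,h)$. The association is continuous and approximates $\rho_N$ uniformly over configurations. By Theorem 1, $\mu_{\mathbf s}$ approaches the compact set of laws in $\mathcal A$ for which $h=\lambda s$ and $\rho$ is supported on $[0,\infty)$. It suffices to prove $\int\rho(dx)/x^2=\infty$ for each such law, since compactness then gives a uniform $\delta$.

Suppose this integral is finite. Appendix B provides a number $g>0$ such that $b=\lambda-g$ is almost surely positive and

$$g=\alpha\,\mathbb E\,b^{-1},\qquad \kappa^2:=\alpha\,\mathbb E\,b^{-2}<1 . \tag{12}$$

Apply Lemma 2 with this $g$. It gives $bs=y+\xi+w$, so $s$ is the direction of $y+\xi+w$. We let $r\to0$ and show that the response of $s$ is too weak to produce conditional variance $r$. Constants may now depend on the fixed law.

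*Removing the smallest fields.* By (7), $\omega\le(1+g)\sqrt r$, so $u=r+\omega\to0$. Since $\mathbb Eb^{-2}<\infty$, we have $\mathbb P(b\le t)=o(t^2)$ as $t\to0$. Choose $\tau\to0$ with $\tau/\sqrt u\to\infty$ so slowly that $\mathbb P(b\le3\tau)=o(u)$. For small $r$ we have $\mathbb P(|\xi|\le\tau)\ge1/2$, so independence gives

$$\mathbb P(|y|\le\tau)\le2\,\mathbb P(b\le3\tau)+2\omega^2/\tau^2=o(u). \tag{13}$$

Put $\psi=|y|^{-1}1_{\{|y|>\tau\}}$. Then $\psi-b^{-1}\to0$ in probability. When $|\xi|,|w|\le\tau$ we have $\psi\le3/b$. By the same independence, for every $R$,

$$\mathbb E\,\psi^21_{\{\psi>R\}}\le18\,\mathbb E\,b^{-2}1_{\{3/b>R\}}+2\omega^2/\tau^4 .$$

The last term vanishes as $r\to0$. Thus $\psi^2$ is uniformly integrable along any sequence $r\to0$, and $\alpha\,\mathbb E\psi^2\to\kappa^2$.

We also have

$$|\psi-b^{-1}|\le b^{-1}\big(1_{\{|y|\le\tau\}}+\psi|\xi|+\psi|w|\big).$$

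By Cauchy–Schwarz, (12), (13) and $\psi\le1/\tau$,

$$|\alpha\,\mathbb E\psi-g|=O(\sqrt r)+o(\sqrt u). \tag{14}$$

*Linear response.* Let $\hat y=y/|y|$, defined as a fixed unit vector when $y=0$, and let $\Pi=I_m-\hat y\hat y^T$. For a unit vector $\hat y$, the direction of $\hat y+x$ differs from $\hat y+\Pi x$ by at most $C\min(|x|,|x|^2)$. Hence

$$s=\hat y+\psi\,\Pi(\xi+w)+\Delta, \tag{15}$$

$$|\Delta|\le C\psi^2|\xi|^2+C\psi|w|\min(1,\psi|w|)+2\cdot1_{\{|y|\le\tau\}} . \tag{16}$$

*The term $w$ is of second order.* If $\omega>0$, put $X=\Gamma/\omega$ and insert (15) into $\omega=\mathbb E\,X\cdot(s-g\xi)$. Independence and isotropy give

$$\omega=(\alpha\,\mathbb E\psi-g)\,\mathbb E\,X\cdot\xi+\mathbb E\,\psi X\cdot\Pi w+\mathbb E\,X\cdot\Delta .$$

The first term is $O(r)+o(u)$ by (14). The second is at most $\omega\|\psi\Pi X\|=(\kappa+o(1))\omega$. By (13) and (16), the third is at most

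$$O(r)+C\omega\,\big\|\psi X\min(1,\psi|w|)\big\|+o(u).$$

The norm here tends to zero, because $\psi^2|X|^2$ is uniformly integrable and $\psi|w|\to0$ in probability. Therefore $\omega\le(\kappa+o(1))\omega+O(r)$. Since $\kappa<1$, we conclude that $\omega=O(r)$ and $u=O(r)$.

*The response is too weak.* We now have

$$\|\psi w\|\le\omega/\tau=o(\sqrt r),\qquad \big\|\psi^2|\xi|^2\big\|\le Cr\|\psi\|/\tau=o(\sqrt r).$$

With (13), these give $\|\Delta\|=o(\sqrt r)$. Since $\hat y$ is $\mathcal F$-measurable,

$$\sqrt r=\big\|s-\mathbb E[s\mid\mathcal F]\big\|\le\|s-\hat y\|\le\|\psi\Pi\xi\|+o(\sqrt r)=(\kappa+o(1))\sqrt r .$$

This contradicts $\kappa<1$. ∎

## V. Conclusions

We have shown that the minima accessible to a broad class of protocols obey conditions stronger than marginality. For Ising spins the pseudogap is linear in integrated form, so both a shortage and an excess of soft spins make a minimum inaccessible. For vector spins the soft modes must be numerous enough to make the susceptibility diverge. Both rules follow from the Gaussian noise that a protocol leaves in its local fields at every scale.

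This suggests a refinement of the program of Refs. [1, 2] for models with many small spins. A complexity meant to bound dynamics can be conditioned on the linear law, or on a divergent susceptibility, in addition to the absence of a gap.

The results have several limits. They are necessary conditions for accessibility, and they do not determine the slope of the pseudogap, which appears to depend on the protocol [6]. They concern fixed $\varepsilon$ as $N\to\infty$. For the abundance of the excluded gapless minima we rely on the physics calculations cited in the introduction, which for vector spins concern related models. Our vector model has independent couplings between all components, and we do not treat the rotation-invariant Heisenberg model, external fields or multispin interactions.

Finally, we have not proved that a quench with exactly zero tolerance terminates within our measurement budget. Simulations find that the random and greedy quenches stop after $O(N)$ flips, while the reluctant one needs order $N^2$ [6]. A proof that the sequential or random quench stops within $o(N/\log N)$ sweeps would make the last statement of Corollary 4 an unconditional statement about its final state.

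## Appendix A: Measurements needed by a quench

Assume $\theta\ge N^{-0.05}$, and write $\lambda_i^\circ=\lambda_i-J_{ii}$. Gaussian norm bounds and a union bound show that, with high probability, $\|J\|_{\rm op}\le3$ and

$$\|J_{WW}\|_{\rm op}\le C\sqrt{|W|\log N/N}\quad\text{for every set of sites }W. \tag{A1}$$

We work on this event. The quench then makes at most $2N^{1.05}$ flips. Set

$$\ell=\lceil N^{0.1}\rceil,\qquad x=N^{-0.35}.$$

**Simulating the quench.** Divide the flips into blocks of length $\ell$, and measure all the $\lambda_i^\circ$ at the start of each block. By (A1), the value for a spin that has not flipped in the block moves by at most $x$. At each step, measure again only the following spins.

- Those that have flipped in the block, and those whose starting value is within $x$ of $-\theta$. This determines the active set.
- For the greedy rule, those whose starting value is at most $2x$ above the $\ell$th smallest.
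- For the reluctant rule, among spins starting below $-\theta-x$, those whose starting value is at least the $\ell$th largest minus $2x$. If there are fewer than $\ell$ such spins, take all of them.

In the last two cases, one of the $\ell$ leading spins is still unflipped and is preferred to every eligible spin that is not measured. So the simulation follows the rule exactly.

Call a configuration *crowded* if some interval of length $5x$ contains $\lambda_i$ for at least $N^{0.9}$ sites. The remeasured spins consist of at most $2\ell$ spins, together with those starting in two intervals of length $2x$. If either interval holds more than $N^{0.9}+\ell$ spins, every configuration in the block is crowded.

A step at an uncrowded configuration therefore costs $O(N^{0.9})$ measurements. Those steps and the block starts cost $O(N^{1.95})$ in total. Any other step costs at most $N$.

It remains to show that, with high probability, every stretch of at most $T=\lceil N^{0.8}\rceil$ flips visits at most $N^{0.7}\log^4N$ crowded configurations. The total cost is then $O(N^{1.95}\log^4N)$. We stop the simulation if it exceeds this budget.

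**Few spins flip twice in a stretch.** Let $W$ be the set of spins that flip in the stretch, and let $Y$ count the flips that are not a spin's first. Between consecutive flips of spin $i$, the field $\sum_{j\ne i}J_{ij}s_j$ changes by at least $2\theta$.

For each spin these time intervals are disjoint, and each is a union of $O(\log N)$ dyadic intervals. Let $\boldsymbol\Delta_I$ be the change of configuration over a dyadic interval $I$. At each dyadic level, $\sum_I|\boldsymbol\Delta_I|^2\le4T$. By Cauchy–Schwarz and (A1),

$$4\theta^2Y\le C\log N\,\|J_{WW}\|_{\rm op}^2\sum_I|\boldsymbol\Delta_I|^2\le\frac{CT^2\log^3N}{N}.$$

Thus all but $2Y=O(N^{0.7}\log^3N)$ flips belong to spins that flip exactly once in the stretch.

**Crowding cannot recur often.** Put $q=\lceil2N^{0.1}\rceil$ and $D=\lceil N^{0.6}\rceil$. If the claim fails, the stretch contains crowded configurations $\mathbf s^0,\dots,\mathbf s^q$ with at least $D$ once-only flips between consecutive ones. There are at most $2^N(N+1)^T2^{T+1}\le e^N$ choices of a path and of these times. Fix one, and consider the probability over the unconditioned matrix $J$.

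For each $j\ge1$, take $D$ spins whose only flip falls between $\mathbf s^{j-1}$ and $\mathbf s^j$, and $D$ spins that never flip. The restriction of $\mathbf s^j$ to these $2D$ sites is orthogonal to $\mathbf s^0,\dots,\mathbf s^{j-1}$. So $\mathbf s^j$ has squared distance at least $2D$ from their span. Given $J\mathbf s^0,\dots,J\mathbf s^{j-1}$, the vector of stabilities at $\mathbf s^j$ is therefore Gaussian, with covariance at least $2D/N$ times a projection of corank at most $q$.

Fix a set of $n=\lceil N^{0.9}\rceil$ sites. The vectors that are supported on it, sum to zero, and lie in the range of that projection form a space of dimension at least $n-q-1$. If the $n$ stabilities lie in an interval of length $5x$, their component in this space has length at most $5x\sqrt n$. Bounding the Gaussian density by its maximum, this has conditional probability at most

$$\big(Cx\sqrt{N/D}\big)^{n-q-1}\le\big(CN^{-0.15}\big)^{n-q-1}.$$

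There are at most $(eN^{0.1})^n$ such sets. For large $N$, the conditional probability that $\mathbf s^j$ is crowded is thus at most $e^{-n}$. The whole chain has probability at most $e^{-qn}\le e^{-2N}$. A union bound over the $e^N$ choices proves the claim. ∎

## Appendix B: The Hessian for vector spins

**Limiting spectrum.** Given a law of $\lambda$, let $\rho$ be its free convolution with a semicircle of variance $\alpha$. This depends continuously on the law. Its Stieltjes transform $f(z)=\int\rho(dx)/(x-z)$ satisfies

$$f(z)=\mathbb E\,\frac1{\lambda-z-\alpha f(z)},\qquad \operatorname{Im}z>0 . \tag{B1}$$

Pastur's theorem [20] states that $\rho$ is the limiting spectrum of a GOE matrix with this semicircle plus a deterministic diagonal matrix whose empirical law tends to that of $\lambda$.

Fix a configuration and deterministic values $\lambda_i$ with $\sum\lambda_i^2\le9N$. The compression of $J$ to the tangent space is such a GOE matrix, so the theorem applies, uniformly by compactness. By Gaussian concentration, a fixed Lipschitz spectral average deviates from its mean by $\delta$ with probability at most $2e^{-c\delta^2N^2}$. A net of polynomially small mesh for $(\mathbf s,\lambda)$ has $e^{O(N\log N)}$ points. The approximation therefore holds simultaneously for all configurations and their actual stabilities.

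**Proof of (12).** Suppose $\rho$ is supported on $[0,\infty)$ and $\chi=\int\rho(dx)/x^2<\infty$. For $\operatorname{Re}z<0$ we have $\operatorname{Im}f\le\chi\operatorname{Im}z$. The imaginary part of (B1) gives

$$\alpha\,\mathbb E|\lambda-z-\alpha f|^{-2}=\frac{\alpha\operatorname{Im}f}{\operatorname{Im}z+\alpha\operatorname{Im}f}\le\frac{\alpha\chi}{1+\alpha\chi}<1 .$$

As real $z$ increases through $(-\infty,0)$, the quantity $z+\alpha f(z)$ increases through $(-\infty,g)$, where $g=\alpha\int\rho(dx)/x$. By Fatou's lemma, $\alpha\,\mathbb E(\lambda-t)^{-2}$ obeys the same bound for every $t<g$. Integrating this bound over bounded intervals of $t$ shows that $\mathbb P(\lambda<g)=0$. Hence (B1) holds for real $z<0$. Monotone convergence as $z\uparrow0$ gives (12), and with it $b>0$ almost surely.

**Protocols that find approximate minima.** Given a tangent vector $\mathbf u$, normalize each $s_i+tu_i$, and let $\boldsymbol\Delta$ be the resulting displacement. The change in energy is exactly

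$$-\sum_i(h_i-\lambda_is_i)\cdot\Delta_i+\tfrac12\,\boldsymbol\Delta\cdot\big(\operatorname{diag}(\lambda_iI_m)-J\big)\boldsymbol\Delta .$$

Fix $\delta>0$. If $N^{-1}\sum|h_i-\lambda_is_i|\ge\delta$, take $u_i$ to be the direction of $h_i-\lambda_is_i$. A small fixed $t$ then lowers the energy by $c(\delta)N$.

Suppose instead that a fraction $\delta$ of the eigenvalues lies below $-\delta$. Restrict the Hessian to sites with $|\lambda_i|\le5/\sqrt\delta$. This removes less than a fraction $\delta/2$ of the dimensions and leaves a matrix of bounded norm. By interlacing, it keeps at least half of those negative eigenvalues.

Apply to a fresh Gaussian tangent vector a fixed polynomial of this matrix that is bounded on its spectrum, near one below $-\delta$, and near zero above $0$. This takes boundedly many products with $J$. With high probability the result $\mathbf u$ has Hessian quadratic form at most $-c(\delta)N$ and satisfies $\sum|u_i|^8=O(N)$. For small fixed $t$, one of $\pm\mathbf u$ again lowers the energy by a fixed multiple of $N$.

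The energy is $O(N)$. Trying both moves until neither achieves this gain therefore stops after boundedly many rounds, with both errors below $\delta$. Letting $\delta\to0$ sufficiently slowly gives a protocol that finds approximate minima.

## References

[1] J. Kent-Dobias, Conditioning the complexity of random landscapes on marginal optima, arXiv:2407.02082.

[2] J. Kent-Dobias, Algorithm-independent bounds on complex optimization through the statistics of marginal optima, arXiv:2407.02092.

[3] G. Parisi, On the statistical properties of the large time zero temperature dynamics of the SK model, arXiv:cond-mat/9501045.

[4] P. R. Eastham, R. A. Blythe, A. J. Bray and M. A. Moore, Mechanism for the failure of the Edwards hypothesis in the Sherrington–Kirkpatrick spin glass, Phys. Rev. B **74**, 020406 (2006).

[5] H. Horner, Time dependent local field distribution and metastable states in the SK-spin-glass, Eur. Phys. J. B **60**, 413 (2007).

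[6] V. Erba, F. Behrens, F. Krzakala and L. Zdeborová, Quenches in the Sherrington–Kirkpatrick model, arXiv:2405.04267.

[7] Marginal all the way down to equilibrium: full replica symmetry breaking among excited metastable states in the landscape of the Sherrington–Kirkpatrick spin glass, arXiv:2612.23434.

[8] R. G. Palmer and C. M. Pond, Internal field distributions in model spin glasses, J. Phys. F **9**, 1451 (1979).

[9] M. Müller and M. Wyart, Marginal stability in structural, spin, and electron glasses, Annu. Rev. Condens. Matter Phys. **6**, 177 (2015).

[10] H.-J. Sommers and W. Dupont, Distribution of frozen fields in the mean-field theory of spin glasses, J. Phys. C **17**, 5785 (1984).

[11] S. Franz, F. Nicoletti, G. Parisi and F. Ricci-Tersenghi, Delocalization transition in low energy excitation modes of vector spin glasses, SciPost Phys. **12**, 016 (2022).

[12] S. Franz, F. Nicoletti and F. Ricci-Tersenghi, Linear low energy excitations in fully-connected models of glasses, J. Stat. Mech. 053302 (2022).

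[13] B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.

[14] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, Sequential dynamics in Ising spin glasses, preprint (2025).

[15] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[16] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, Conference on Learning Theory (2020).

[17] J. A. Tropp, Freedman's inequality for matrix martingales, Electron. Commun. Probab. **16**, 262 (2011). We use its master tail bound with $\mathbb Ee^{tgA}=e^{t^2A^2/2}$.

[18] M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. **6**, 587 (1996).

[19] P. Urbani, Statistical physics of complex systems: glasses, spin glasses, continuous constraint satisfaction problems, high-dimensional inference and neural networks, arXiv:2405.06384.

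[20] L. A. Pastur, On the spectrum of random matrices, Theor. Math. Phys. **10**, 67 (1972).
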